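# A Short Proof of the Guarantee for Dynamic Continuous Indexing

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Malik's analysis of dynamic continuous indexing (DCI) bounds the probability that a random projection reverses the order of near and far points. We give a proof that never compares two points. It fixes an interval around the projected query, uses Chebyshev's inequality to show that each true neighbour usually lands inside, and uses Markov's inequality to show that few points do. The proof needs sparsity only at the query, and it avoids a step of the original argument that is false.

## 1. Introduction

Finding the $k$ nearest neighbours of a query among $n$ points in $\mathbb R^d$ is a basic operation in learning and geometry, and most exact methods have a cost exponential in the ambient or intrinsic dimension. Li and Malik (2016), cited below as LM, introduced DCI to avoid this cost. Their main theorem (LM Theorems 7 and 8) concerns datasets with global relative sparsity $(k,\gamma)$, and hence intrinsic dimension $d'=1/\log_2\gamma$. Write

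$$F=\max\left(k\log_2(n/k),\; k(n/k)^{1-\log_2\gamma}\right).$$

The theorem says that, for every $\epsilon>0$, DCI with suitable parameters and $\Theta(F)$ iterations returns the exact $k$ nearest neighbours with probability at least $1-\epsilon$, in time $O(dF)$. As in LM, hidden constants may depend on $\gamma$ and $\epsilon$.

The original proof passes through six auxiliary results, which control the far points that overtake *some* true neighbour under projection. Handling all the neighbours at once is the hard part, and the step that does so, LM Theorem 3, is false. For orthonormal $e_0,\dots,e_k$, it asserts that $2e_0$ projects to a length no greater than that of one of $e_1,\dots,e_k$ with probability at most $1/3$. This probability is $\Pr(2|g_0|\le\max_{i\ge1}|g_i|)$ for independent standard normals $g_i$, which tends to $1$ as $k\to\infty$.

In this paper, we show that no such step is needed. Different neighbours may be found by different indices, so we treat them one at a time. We also compare each projection with a fixed threshold, so we need only the distribution of a single normal variable. The argument consists of one probabilistic lemma (Lemma 1), one sum (Lemma 8), and the short deductions of Theorems 3 and 4.

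LM state their theorem under global sparsity, but their argument uses sparsity only at the query. We treat both hypotheses.

- **Sparsity at the query.** We prove correctness with $\Theta(F)$ iterations (Theorem 3) and expected time $O((d+\log^2k)F)$ (Theorem 4). This is $O(dF)$ whenever $\log^2k=O(d)$, and in particular for every fixed $k$. Skipping rarely seen candidates gives worst-case time $O(dF)$ for all $d$ and $k$ (Theorem 5). The number of indices grows slowly with $k$, and such growth is unavoidable (Theorem 7).
- **Global sparsity.** We prove the theorem exactly as stated, with a constant number of indices (Theorem 6). This case is easy because the global hypothesis turns out to be degenerate. None of our other results uses the degeneracy.

## 2. Related Work

One family of analyses studies the relative order of projected points. It goes back to Kleinberg (1997) and includes LM. Prioritized DCI (Li & Malik, 2017) changes the order in which points are visited, and its analysis again counts the points visited ahead of some true neighbour. The closest earlier work is that of Dasgupta and Sinha (2013) on partition trees. They compute the exact probability that one point projects between two others, sum these probabilities into a potential, and apply Markov's inequality. Our $\Phi$ is a variant of their potential, and our bound on it is the dyadic estimate that both they and LM use. We do without the three-point computation. Their extension to $k$ neighbours takes a union bound within one projection, which costs a factor of $k$. We take it after combining the indices.

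A second family treats near and far points separately, as Indyk and Naor (2007) do for embeddings. Gaussian intervals centred at the query underlie query-aware hashing (Huang et al., 2015) and DB-LSH (Tian et al., 2022), both of which solve the approximate problem. We borrow these intervals, but use them only in the analysis. The amplification over $L$ groups of $m$ projections is that of Indyk and Motwani (1998). The majority rule in Theorem 5 follows Fagin et al. (2003), and the net argument in its proof is standard. We do not assume any result from these papers.

## 3. Algorithm

Let $D\subseteq\mathbb R^d$ be a set of $n$ points, and let $1\le k<n$ and $0<\epsilon<1$. Fix a query $q$. List the points as $p^{(1)},\dots,p^{(n)}$ so that the distances $r_j=\|p^{(j)}-q\|_2$ are nondecreasing. We analyse the data-independent version of DCI, which has parameters $m$, $L$ and $\tilde k$. LM's data-dependent stopping rule is not considered here.

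> **Construction.** Draw $mL$ independent uniformly random directions. For each, build a *simple index*: a balanced search tree of the points, keyed by their projections. Divide the simple indices into $L$ *composite indices* of size $m$.
>
> **Query.**
> 1. In each simple index, *visit* the $\min(\tilde k,n)$ points whose projections are closest to that of $q$, breaking ties by a fixed rule.
> 2. Let $S_l$ be the set of points visited by all $m$ members of the $l$th composite index.
> 3. Return the $k$ points closest to $q$ in the *candidate set* $S=\bigcup_l S_l$.

In each simple index, a query computes one projection, locates it in the tree and walks outwards for at most $\tilde k$ steps. Visit counters are allocated at construction, and only those touched are reset. The query then computes $|S|$ distances and runs linear-time selection. Its cost is therefore

$$O\big(mL(d+\log n+\tilde k)+d\,|S|\big).\tag{1}$$

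### 3.1. Properties of Random 1D Projection

The following lemma holds for every dataset. Define

$$\Phi=k+\sum_{j>k}\frac{r_k}{r_j}.$$

The denominators are positive because the points are distinct.

**Lemma 1.** *If $\tilde k\ge24\Phi$ and $i\le k$, then a given simple index visits $p^{(i)}$ with probability at least $3/4$.*

*Proof.* Rescaling the direction does not change which points are visited, so we may take it to be a standard Gaussian vector $g$. Then $X_j=\langle p^{(j)}-q,g\rangle$ has distribution $N(0,r_j^2)$. For $t\ge1$, let $N_t$ be the number of $j$ with $|X_j|\le tr_k$. For $j>k$, the density of $X_j$ is at most $1/(2r_j)$, so

$$\mathbb E N_t\le k+\sum_{j>k}\frac{tr_k}{r_j}\le t\Phi.\tag{2}$$

The point $p^{(i)}$ is visited whenever $|X_i|\le3r_k$ and $N_3\le\tilde k$. The first condition fails with probability at most $1/9$ by Chebyshev's inequality. The second fails with probability at most $1/8$ by Markov's inequality. Finally, $1/9+1/8<1/4$. ∎

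### 3.2. Data Density

We recall LM's two notions of sparsity. Let $B_p(r)$ be the set of points of $D$ at distance at most $r$ from $p$.

**Definition 2.** Let $\gamma\ge1$. The dataset has *local relative sparsity* $(k,\gamma)$ at $p$ if $|B_p(\gamma r)|\le2|B_p(r)|$ whenever $|B_p(r)|\ge k$. It has *global relative sparsity* $(k,\gamma)$ if this holds at every $p\in\mathbb R^d$.

By the *local hypothesis* we mean that $D$ has local relative sparsity $(k,\gamma)$ at $q$ and that $r_k<r_{k+1}$. The second condition says that the set of $k$ nearest neighbours is well defined. LM use it implicitly in their Lemma 15.

We use the local hypothesis only to obtain $\Phi\le c_\gamma F$ for a constant $c_\gamma$ (Lemma 8). One can take $c_\gamma=4$ for all $d'\ge2$, so this constant hides no growth in the intrinsic dimension.

### 3.3. Data-Independent Version

Since the simple indices are independent, a point that one of them visits with probability $\pi$ becomes a candidate with probability $1-(1-\pi^m)^L$. Correctness and running time both follow from this formula. Complete proofs of the results below appear in the supplementary material.

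**Theorem 3.** *Under the local hypothesis, there is $\tilde k\in\Theta(F)$, depending only on $n$, $k$ and $\gamma$, such that for all $m$ and $L$,*

$$\Pr(\text{the output is wrong})\le k\,e^{-L(3/4)^m}\qquad\text{and}\qquad\mathbb E|S|\le L^{1/m}\,\tilde k.$$

*In particular, for every $m$, taking $L\ge(4/3)^m\ln(k/\epsilon)$ gives the exact $k$ nearest neighbours with probability at least $1-\epsilon$.*

By the second bound, $2^m$ composite indices together produce at most $2\tilde k$ candidates on average. This gives the running time.

**Theorem 4.** *Under the local hypothesis, there are $m$, $L$ and $\tilde k\in\Theta(F)$ for which the algorithm is correct with probability at least $1-\epsilon$ and takes expected time $O((d+\log^2k)F)$.*

The term $\log^2k$ matters only when $k$ is very large compared with $d$. A small change to step 3 removes it.

**Theorem 5.** *Under the local hypothesis, with $m=1$, there are $L=O(\min(d,\log 2k))$ and $\tilde k\in\Theta(F)$ such that, with probability at least $1-\epsilon$, every true neighbour belongs to at least half of the sets $S_l$. If step 3 examines only the points with this property, the query takes worst-case time $O(dF)$.*

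Next is the statement in the form given by LM, for the unchanged algorithm and all $d$ and $k$.

**Theorem 6.** *Suppose that $D$ has global relative sparsity $(k,\gamma)$. For any constants $m$ and $L$, there is $\tilde k\in\Theta(F)$ for which the algorithm always returns the exact $k$ nearest neighbours in time $O(dF)$.*

The reason is that global sparsity forces $\gamma=1$ or $n\le2k$. The local hypothesis is therefore the informative one. Under it, the number of indices cannot be independent of $k$.

**Theorem 7.** *Fix $C>0$. There are instances with $k\to\infty$ that satisfy the local hypothesis with $\gamma=\sqrt2$ and have the following property. For $\tilde k\le CF$, $L=o(\log k)$ and any $m$, the algorithm fails with probability tending to $1$.*

## 4. Conclusion

We derived the guarantee for DCI from two facts about a normal variable: its variance and the maximum of its density. Treating the neighbours separately and comparing each with a fixed threshold removes the analysis of order inversions, including its faulty step. Under sparsity at the query, with constant $m$ and $\Theta(F)$ iterations, order $\log k$ composite indices are sufficient and, in the worst case, necessary.

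## Supplementary Material

We bound $\Phi$ and then prove the theorems in order. Put $a=\log_2\gamma$. If $n\le2k$, then $F\ge n(k/n)^a\ge n/\gamma$. If $n\ge2k$, then $F\ge k\log_2(n/k)\ge k$. In both cases,

$$k\le\gamma F\qquad\text{and}\qquad\log_2n\le k+\log_2(n/k)=O(F).\tag{3}$$

**Lemma 8.** *Under the local hypothesis, $\Phi\le c_\gamma F$, where $c_\gamma$ depends only on $\gamma$.*

*Proof.* Since $|B_q(r_k)|=k$, sparsity gives $|B_q(\gamma^sr_k)|\le2^sk$ for every integer $s\ge0$. So if $2^sk<j\le2^{s+1}k$, then $r_k/r_j\le\gamma^{-s}\le\gamma(k/j)^a$. Summing over $j>k$ gives

$$\Phi\le k+\gamma k\int_1^{n/k}x^{-a}\,dx.$$

The integral is at most $\ln(n/k)$ if $a\ge1$, and at most $(n/k)^{1-a}/(1-a)$ if $a<1$. The claim follows from (3). For $a\le1/2$, we get $\Phi\le(1+2\sqrt2)F<4F$. ∎

**Proof of Theorem 3.** Take $\tilde k=\lceil24c_\gamma F\rceil$. Let $\pi_j$ be the probability that a simple index visits $p^{(j)}$. By independence,

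$$\Pr(p^{(j)}\notin S)=(1-\pi_j^m)^L.$$

For $j\le k$, Lemmas 1 and 8 give $\pi_j\ge3/4$, so this probability is at most $e^{-L(3/4)^m}$. The output is correct when $S$ contains all $k$ neighbours, so a union bound proves the first claim.

For every $j$, using $\min(1,x)\le x^{1/m}$,

$$\Pr(p^{(j)}\in S)\le\min(1,L\pi_j^m)\le L^{1/m}\pi_j.$$

A simple index visits at most $\tilde k$ points, so $\sum_j\pi_j\le\tilde k$. Summing over $j$ proves the second claim. ∎

**Proof of Theorem 4.** Let $\lambda=\ln(3k/\epsilon)$, and apply Theorem 3 with $m=\lceil\log_{3/2}\lambda\rceil$ and $L=2^m$. Since $L(3/4)^m=(3/2)^m\ge\lambda$, the failure probability is at most $\epsilon$. Moreover, $\mathbb E|S|\le2\tilde k$ and

$$mL=m2^m=O\big((9/4)^m\big)=O(\lambda^2)=O(1+\log^2k).$$

In particular, $mL=O(k)=O(F)$. By (1) and (3), the expected time is $O(mL(d+F)+dF)=O((d+\log^2k)F)$. ∎

**Proof of Theorem 5.** Translate so that $q=0$. Set

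$$K=\min(k,5^d),\qquad L=\lceil2\ln(2K/\epsilon)\rceil,\qquad\tilde k=\lceil64c_\gamma F/\epsilon\rceil.$$

The true neighbours lie in the convex hull of a set $V$ of at most $K$ vectors, each of length at most $2r_k$. If $k\le5^d$, take the neighbours themselves. Otherwise take $V=2r_kM$, where $M$ is a maximal $1/2$-separated subset of the unit sphere. Comparing volumes gives $|M|\le5^d$. Every unit vector has inner product at least $1/2$ with some member of $M$, so the hull of $V$ contains the ball of radius $r_k$.

Let $G$ be the $L\times d$ matrix whose rows are the Gaussian directions. For fixed $v$, the variable $\|Gv\|_2^2$ is distributed as $\|v\|_2^2\,\chi_L^2$, and

$$\Pr(\chi_L^2>4L)\le e^{-L}\,\mathbb Ee^{\chi_L^2/4}=e^{-L}2^{L/2}\le e^{-L/2}.$$

So with probability at least $1-\epsilon/2$, the bound $\|Gv\|_2^2\le16Lr_k^2$ holds on $V$, and by convexity on its hull. In that case each neighbour projects outside $[-8r_k,8r_k]$ in at most $L/4$ indices.

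By (2) and Markov's inequality, the fraction of indices with $N_8>\tilde k$ has mean at most $\epsilon/8$. It therefore exceeds $1/4$ with probability at most $\epsilon/2$. Outside these two failure events, every neighbour is visited by at least $L/2$ indices.

There are at most $L\tilde k$ visits in total, so at most $2\tilde k$ points are visited that often. As in (1), the time is $O(L(d+F)+dF)$. This is $O(dF)$, because $L=O(d)$ and $L=O(k)=O(F)$. ∎

**Proof of Theorem 6.** It suffices to show that $n\le\gamma F$. Then $\tilde k=\lceil\gamma F\rceil$ gives $S=D$, and the cost (1) is $O(dF)$.

If $\gamma=1$, then $F\ge n$. If $\gamma>1$, choose $p$ at distance at least $\operatorname{diam}(D)/(\gamma-1)$ from $D$, avoiding the finitely many hyperplanes that bisect pairs of data points. Let $r$ be the $k$th smallest distance from $p$ to a data point. Then $|B_p(r)|=k$, and every data point is within $r+\operatorname{diam}(D)\le\gamma r$ of $p$. Sparsity at $p$ gives $n\le2k$, and hence $F\ge n/\gamma$, as noted before (3). ∎

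**Proof of Theorem 7.** Fix an integer $h\ge4$ with $R=2^{h/2}>4C$. Let $n=d=2^hk$, $q=0$ and $p^{(j)}=r_je_j$, where

$$r_j=1\ \text{ for }j\le k,\qquad r_j=2^{s/2}\ \text{ for }2^{s-1}k<j\le2^sk,\quad1\le s\le h.$$

The local hypothesis holds with $\gamma=\sqrt2$. Also $F=kR$, so $\tilde k<kR^2/4=n/4$. The points are orthogonal, so all their Gaussian projections are independent.

Choose one simple index from each composite index. In each chosen index, each of the $n/2$ outermost points projects into $[-R,R]$ with probability greater than $2/3$. By Chebyshev's inequality and a union bound, with probability $1-O(L/k)$ every chosen index has at least $n/4>\tilde k$ points in this interval.

Let $c=\Pr(|N(0,1)|>R)$, a positive constant. Each true neighbour independently projects outside $[-R,R]$ in all $L$ chosen indices with probability $c^L=k^{-o(1)}$. Some neighbour therefore does so with probability at least $1-\exp(-kc^L)$, which tends to $1$. When both events occur, that neighbour belongs to no $S_l$, and the algorithm fails. ∎
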